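# The Price of the Triangle Inequality in Reward Comparisons Under Transition Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct reward comparisons measure how far apart two reward functions are, up to potential shaping, without learning policies. The Sparsity Resilient Reward Distance (SRRD) was proposed as a pseudometric that stays accurate when few transitions are sampled. This paper determines how far that goal can be reached when the two samples are drawn separately. We assume that each transition is sampled independently with probability $p$, and that canonical rewards are bounded relative to their root mean square. Up to a remainder that vanishes when states have many outgoing transitions, we find the exact trade-off between the worst-case error of a comparison and its largest violation of the triangle inequality. For a true pseudometric on samples, the best error on the $[0,1]$ Pearson scale is $1/3$ for every $p\le 1/2$, and $\sqrt{(1-p)/(8p)}$ for $p\ge 2/3$. A method whose error vanishes must violate the triangle inequality by $\min\{1,\sqrt{(1-p)/p}\}$. Constructions match all of these bounds. We also find the exact limit for Euclidean distances between samples, and give lower bounds for small branching and for policy rollouts.

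## 1 Introduction

A reward function specifies a task, but many reward functions specify the same one. Adding a potential shaping term, or multiplying by a positive constant, leaves the optimal policies unchanged (Ng et al., 1999). The EPIC distance (Gleave et al., 2021) ignores both changes by mapping each reward to a canonical form and taking the Pearson distance between the forms. The result is a pseudometric. Its triangle inequality allows comparisons to be chained, and it underlies many methods for clustering and search.

In practice, a reward may be known only on a sample of transitions. Nyanhongo et al. (2025) call this *transition sparsity* and design SRRD to remove the need for high coverage. They bound the residual shaping for two samples that contain the same transitions. In their experiments, the samples are drawn separately, canonicalized, and compared on their common transitions. SRRD also serves as the distance between samples in a nearest-neighbor classifier. This suggests a natural target for improvement: a true pseudometric on reward samples that is accurate at low coverage.

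The target cannot be reached, and three samples show why. Let $x_1$ be a sparse sample of a reward $R$. Let $R'$ agree with $R$ on that sample and equal $-R$ elsewhere. A fresh sample of $R$ should be close to $x_1$, and so should a fresh sample of $R'$. Yet the two fresh samples come from nearly opposite rewards and should be far apart. We find the strongest obstruction of this kind at every coverage, and prove that there is no other.

**Contributions.** Our main result (Theorem 1) gives the smallest error attainable for every coverage $p$ and every allowed violation of the triangle inequality. The lower bound covers all methods, however they canonicalize and whatever they cost. It implies that a pseudometric needs coverage of about 93% to reach error $0.1$. Theorem 2 gives the exact limit for Euclidean methods, which include filling in each sample by regression. Both theorems assume independently sampled transitions and bounded canonical rewards, and are sharp when branching is large. Theorem 3 needs no large branching: for random sign rewards, no pseudometric separates opposite rewards from equal ones by an average factor above $\lceil 1/(1-p)\rceil$. Theorem 4 shows that, for any reward class and sampling scheme, the best error of a pseudometric is within a factor of three of the best error in learning the reward from one sample.

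## 2 Related Works

EPIC (Gleave et al., 2021), DARD (Wulfe et al., 2022) and STARC (Skalse et al., 2024) are pseudometrics on full reward functions, and Jenner et al. (2022) give a canonical form on any transition graph. The canonical form used here is the VALPotential construction of Skalse et al., applied to a uniform random walk. The closest work is Nyanhongo et al. (2025), whose bounds concern three particular formulas. We know of no earlier lower bound for all pseudometrics on reward samples.

Comparing incomplete vectors on their common coordinates is an old idea (Dixon, 1979), and it is well known that this can break the triangle inequality. Gilbert and Sonthalia (2018) repair such distances on a given finite data set. We ask how accurate any distance can be if it must satisfy the inequality on all samples.

Several of our tools are classical. Bounding a metric by averaging over paths, and building one from shortest paths, are the two sides of the metric–flow duality used by Linial et al. (1995). Our coupling is an extremal case of the cycle inequalities for the cut polytope (Barahona and Mahjoub, 1986). The Euclidean bound is a Poincaré inequality in the style of Enflo (1969), proved by an orthogonal expansion (O'Donnell, 2014, Chapter 8). The learner in Theorem 4 is a minimum-distance estimator in the style of Yatracos (1985).

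## 3 Preliminaries

### 3.1 Markov Decision Processes

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces, let $\gamma\in[0,1)$, and put $H=1/(1-\gamma)$. Let $E\subseteq\mathcal S\times\mathcal A\times\mathcal S$ be the set of feasible transitions. For $B\subseteq E$, let $B_s$ denote the transitions of $B$ that start at $s$. We write
$$n=|\mathcal S|,\qquad m=|E|,\qquad k=\min_s|E_s|,$$
and assume that the *branching* $k$ is at least $2$. A reward is a function $R:E\to\mathbb R$. Functions on $E$ carry the norm $\|f\|^2=\frac1m\sum_e f(e)^2$.

### 3.2 Policy Invariance and Direct Reward Comparisons

A potential $\phi:\mathcal S\to\mathbb R$ induces the shaping term $\nabla\phi(s,a,s')=\gamma\phi(s')-\phi(s)$. Suppose every $B_s$ is nonempty. Each $f:B\to\mathbb R$ then has a unique shaped version $C_Bf=f+\nabla V$ whose mean on every $B_s$ is zero (Lemma 1).

Call $R$ *nontrivial* if $C_ER\ne0$, and then put $\bar R=C_ER/\|C_ER\|$. The distance to be estimated is the Pearson distance between canonical rewards,
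$$D(R,R')=\tfrac12\|\bar R-\bar R'\|\in[0,1].$$
When $E=\mathcal S\times\mathcal A\times\mathcal S$, this is the EPIC distance under uniform distributions. It then also equals DARD and SRRD under full coverage (Nyanhongo et al., 2025, Proposition 3).

A sample can miss a reward that is concentrated on a few transitions. We therefore fix $\kappa\ge2$ and consider
$$\mathcal R_\kappa=\{R\text{ nontrivial}:\ \|\bar R\|_\infty\le\kappa\}.$$
This class places no limit on the size of the shaping potential.

### 3.3 Comparing Reward Samples

A *reward sample* is a pair $x=(B,f)$ with $B\subseteq E$ and $f:B\to\mathbb R$. A *$p$-sample* of $R$ is $(B,R|_B)$, where $B$ contains each feasible transition independently with probability $p\in(0,1)$. Write $q=1-p$. For a random variable $X$, write $\operatorname{rms}(X)=(\mathbb EX^2)^{1/2}$.

**Definition 1 (Rules, defect and error).** A *rule* is a symmetric function $d$ from pairs of samples to $[0,1]$ with $d(x,x)=0$. It may depend on $E,\gamma,p$ and $\kappa$. Its *defect* and *error* are
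$$\operatorname{def}(d)=\sup_{x,y,z}\big[d(x,z)-d(x,y)-d(y,z)\big],\qquad \operatorname{Err}(d)=\sup_{R,R'\in\mathcal R_\kappa}\operatorname{rms}\big(d(x,y)-D(R,R')\big).$$
In the error, $x$ and $y$ are independent $p$-samples of $R$ and $R'$.

Pseudometrics are exactly the rules with defect zero. A rule is *invariant* if shaping or positively rescaling either sample leaves its value unchanged.

Our remainders are
$$\zeta=4H\sqrt{\frac{\log m}{k}},\qquad \eta=\kappa^2H\sqrt{\frac{\log m}{pk}}+\frac{\kappa}{p\sqrt m},$$
so that $1/\sqrt m\le\zeta\le\eta$. Constants in $O(\cdot)$ are absolute, and those in $O_p(\cdot)$ depend only on $p$.

For example, take $E=\mathcal S\times\mathcal A\times\mathcal S$ with $|\mathcal A|,\gamma,\kappa$ fixed. Then $\eta\to0$ whenever $pn/\log n\to\infty$. This allows samples with little more than $n\log n$ of the $|\mathcal A|n^2$ transitions.

## 4 Approach: Chains of Reward Samples

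A *chain* of length $L$ is a sequence of samples $x_0,\dots,x_L$. Every rule satisfies
$$d(x_0,x_L)\le\sum_{i=0}^{L-1}d(x_i,x_{i+1})+(L-1)\operatorname{def}(d).\tag{1}$$
The question is how far the reward can drift along a chain when each consecutive pair looks like two samples of one reward. The answer is
$$c_L=\min\Big\{1,\sqrt{(L-1)q/p}\Big\}.$$

We first show that this drift can occur. Let $\sigma\in\{\pm1\}^E$ be uniformly random, and obtain $\sigma^\theta$ by flipping each sign independently with probability $\theta$. Let $\mathsf P_\theta$ be the joint law of independently drawn $p$-samples of $\sigma$ and $\sigma^\theta$. Thus $\mathsf P_0$ describes equal rewards and $\mathsf P_1$ describes opposite rewards.

**Proposition 1 (The drift is attained).** For every $L\ge2$ there is a random chain in which each pair $(x_i,x_{i+1})$ has law $\mathsf P_0$, while $(x_0,x_L)$ has law $\mathsf P_\theta$ with $\theta=c_L^2$.

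*Proof.* See Appendix A.3.

To bound the drift from above, we canonicalize each sample. Given $x=(B,f)$, extend $C_Bf$ by zero to $E$ and rescale it to have norm $\sqrt p$. Call the result $u_x$. If some $B_s$ is empty, or if $C_Bf=0$, put $u_x=0$. For $x=(B,f)$ and $y=(B',f')$, define
$$w(x,y)=\frac{\|(u_x-u_y)\mathbf 1_{B\cap B'}\|}{2p},\qquad \xi(x,y)=\frac{\big(\|u_x\mathbf 1_{B\setminus B'}\|-\sqrt{pq}\big)_+}{2p},$$
$$W(x,y)=w(x,y)+\xi(x,y)+\xi(y,x).$$
The term $w$ compares the samples on their common transitions. The penalty $\xi$ is charged when one sample has more weight outside the other than independent sampling would produce.

**Proposition 2 (The drift cannot be exceeded).** Every chain of length $L\ge1$ satisfies
$$\min\{1,w(x_0,x_L)\}\le c_L+\sum_{i=0}^{L-1}W(x_i,x_{i+1}).$$

*Proof.* See Appendix A.4.

This inequality limits how much a shortest path can undercut $w$, which leads to the following construction.

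**Definition 2 (Chain distance).** Write $x\simeq y$ if the samples contain the same transitions and $u_x=u_y$. Given $\varepsilon,\Delta\ge0$ and $\Lambda>0$, put $d_{\varepsilon,\Delta,\Lambda}(x,y)=0$ if $x\simeq y$. Otherwise put
$$d_{\varepsilon,\Delta,\Lambda}(x,y)=\min\Big\{1,\ \inf\Big[L\varepsilon+(L-1)\Delta+\Lambda\sum_{i=0}^{L-1}W(x_i,x_{i+1})\Big]\Big\},$$
where the infimum is over all chains from $x$ to $y$ of any length $L\ge1$.

**Theorem 1 (Exact trade-off).** For $0<p<1$, $\kappa\ge2$ and $0\le\Delta\le1$, let
$$\varepsilon(p,\Delta)=\max\Big\{0,\ \frac{c_2-\Delta}{3},\ \frac{c_3-2\Delta}{4}\Big\}.$$
Every rule with defect at most $\Delta$ has error at least $\varepsilon(p,\Delta)-O(\eta)$. Some invariant rule with defect at most $\Delta$ has error at most $\varepsilon(p,\Delta)+O(\eta)$.

*Proof.* See Appendix A.5.

For pseudometrics, the optimal error is therefore, up to $O(\eta)$,
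$$\varepsilon(p,0)=\begin{cases}1/3,&p\le 1/2,\\[2pt] \frac13\sqrt{(1-p)/p},&1/2\le p\le 16/25,\\[2pt] 1/4,&16/25\le p\le 2/3,\\[2pt] \sqrt{(1-p)/(8p)},&p\ge 2/3.\end{cases}$$
In the limit $\eta\to0$, reaching an error $\varepsilon<1/4$ requires $p\ge1/(1+8\varepsilon^2)$.

At the other extreme, $\varepsilon(p,\Delta)=0$ exactly when $\Delta\ge\min\{1,\sqrt{q/p}\}$. For $p\le1/2$, a rule with vanishing error thus has defect tending to $1$, the largest possible value. This is purely the cost of the triangle inequality, since the simple rule $\min\{1,w\}$ has error $O(\eta)$ by Lemma 4.

### 4.1 Euclidean Rules

Call a rule *Euclidean* if $d(x,y)=\|F(x)-F(y)\|_{\mathcal H}$ for some map $F$ into a real Hilbert space. One example completes each sample separately, canonicalizes the completions, and takes their Pearson distance under a fixed distribution on transitions. The completion may use regression, a neural network, or any other method.

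**Theorem 2 (Exact limit for Euclidean rules).** For $0<p<1$ and $\kappa\ge2$, the infimum of the error over Euclidean rules is within $O(\eta)$ of
$$\varepsilon_{\mathrm{Euc}}(p)=\frac{\sqrt{1-p}}{\sqrt{1-p}+\sqrt{1+p}}.$$
The upper bound is attained by a constant multiple of $\|u_x-u_y\|$.

*Proof.* See Appendix A.6.

Over $\mathcal R_\kappa$, no completion method does better than filling in zeros and rescaling, up to $O(\eta)$. As $p\to0$, the limit tends to $1/2$, which is the error of always answering $1/2$.

### 4.2 Feasibility Constraints

Movement restrictions can make the branching small, and then $\eta$ is large. The first two parts of the next result remain informative in that case.

**Theorem 3 (Separating opposite rewards from equal ones).** Let $N=\lceil1/(1-p)\rceil$.

1. Every pseudometric rule satisfies $\mathbb E_{\mathsf P_1}d\le N\,\mathbb E_{\mathsf P_0}d$.
2. For every pseudometric rule, there are a nontrivial $R\in\{\pm1\}^E$ and $R'\in\{R,-R\}$ whose independent $p$-samples satisfy
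$$\mathbb E\,|d(x,y)-D(R,R')|\ge\frac1{N+1}-2^{n-m}.$$
3. The factor $N$ is optimal as $\eta\to0$ with $p$ fixed. There is an invariant pseudometric rule such that, for $R,R'\in\mathcal R_\kappa$, we have $\mathbb Ed\le1/N+O_p(\eta)$ when $D(R,R')=0$, and $\mathbb Ed\ge1-O_p(\eta)$ when $D(R,R')=1$.

*Proof.* See Appendix A.7.

Consider a $20\times20$ Gridworld with four feasible transitions per state and $p\le1/2$. By part 2, every pseudometric errs by at least $1/3-2^{-1200}$ on some pair of rewards.

### 4.3 Policy Rollouts and Structured Rewards

A *sampling scheme* assigns to each reward a probability distribution over its samples. In this subsection, the error is measured with two independent draws from the scheme.

**Theorem 4 (General sampling).**

1. Fix any scheme and any nonempty class $\mathcal R$ of nontrivial rewards, and measure error over $\mathcal R$. Let
$$\operatorname{Learn}=\inf_{\hat R}\sup_{R\in\mathcal R}\operatorname{rms}D(\hat R(x),R),$$
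where $x$ is a sample of $R$ and $\hat R$ ranges over maps from samples to $\mathcal R$. Then
$$\tfrac13\operatorname{Learn}\le\inf_{\operatorname{def}(d)=0}\operatorname{Err}(d)\le2\operatorname{Learn}.$$
2. Suppose the law of $B$ does not depend on the reward, as with rollouts of a fixed policy. Let $\bar p=\mathbb E|B|/m$. Over $\mathcal R_\kappa$, every rule satisfies
$$3\operatorname{Err}(d)+\operatorname{def}(d)\ge\sqrt{1-\bar p}-O(\zeta).$$

*Proof.* See Appendix A.8.

Structure in the rewards can therefore make a pseudometric accurate only when it makes the reward learnable from a single sample.

## 5 Numerical Values

Table 1 evaluates the formulas of Theorems 1–3 in the limit $\eta\to0$. No simulation is involved.

**Table 1:** Optimal performance as a function of coverage.

| Coverage $p$ | Best pseudometric error | Best Euclidean error | Least defect for vanishing error | Best separation factor |
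|---|---|---|---|---|
| 0.10 | 0.333 | 0.475 | 1 | 2 |
| 0.50 | 0.333 | 0.366 | 1 | 2 |
| 0.60 | 0.272 | 0.333 | 0.816 | 3 |
| 0.65 | 0.250 | 0.315 | 0.734 | 3 |
| 0.80 | 0.177 | 0.250 | 0.500 | 5 |
| 0.90 | 0.118 | 0.187 | 0.333 | 10 |
| 0.99 | 0.036 | 0.066 | 0.101 | 100 |

These limits are consistent with the small distances that Nyanhongo et al. (2025) report for equivalent rewards. A comparison on common transitions need not be a pseudometric on samples. The table shows how far from one it must be if it is accurate throughout $\mathcal R_\kappa$.

## 6 Conclusion and Future Work

For separately drawn samples of unstructured rewards, low coverage forces a choice between accuracy and the triangle inequality. We determined this trade-off exactly for independently sampled transitions, bounded canonical rewards and large branching. The choice can be avoided by evaluating all rewards on one shared set of transitions, where the Pearson distance between canonical forms is a pseudometric.

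The defect is a worst case over triples of samples. Our bounds do not say that a typical data set contains violations, or that nearest-neighbor classification fails. Two questions remain open. For $p>1/2$, our optimal rule is an infimum over chains, and we do not know how to compute it efficiently. For bounded branching, we have lower bounds but not the exact curve.

## A Derivations, Theorems and Proofs

Whenever a statement has a remainder in $\eta$ or $\zeta$, we assume that this quantity is below a small absolute constant. The theorems' bounds are trivial otherwise, because all distances lie in $[0,1]$. Each reward has finitely many samples, so all expectations are finite sums.

We use two standard tail bounds.

- **Hoeffding (1963).** The mean of $j$ draws from a finite population in $[-b,b]$, with or without replacement, deviates from its expectation by more than $t$ with probability at most $2e^{-jt^2/(2b^2)}$.
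- **Chernoff.** A sum $X$ of independent $[0,1]$-valued variables satisfies $\Pr(|X-\mathbb EX|>\delta\,\mathbb EX)\le2e^{-\delta^2\mathbb EX/3}$ for $0<\delta\le1$.

### A.1 Canonical Forms

**Lemma 1.** Suppose every $B_s$ is nonempty, and let $\mu(s)$ be the mean of $f$ on $B_s$. There is a unique $V$ for which $C_Bf=f+\nabla V$ has mean zero on every $B_s$. The map $C_B$ is linear, its kernel consists of the shaping terms, and
$$\|C_Bf-f\|_\infty\le2H\|\mu\|_\infty.$$

*Proof.* Let $P$ be the transition matrix of the walk that chooses uniformly from $B_s$ at state $s$. The condition on $V$ is $\mu+\gamma PV-V=0$. Its unique solution is $V=(I-\gamma P)^{-1}\mu$, which is linear in $f$ and satisfies $\|V\|_\infty\le H\|\mu\|_\infty$. Also $\|\nabla V\|_\infty\le2\|V\|_\infty$. If $f=\nabla\phi$, uniqueness gives $V=-\phi$. Conversely, $C_Bf=0$ gives $f=\nabla(-V)$. ∎

It follows that $u_x$ is unchanged by shaping and positive rescaling.

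When $B=E=\mathcal S\times\mathcal A\times\mathcal S$, we have $V=\mu+\gamma H\bar\mu$, where $\bar\mu$ is the average of $\mu$. Hence $C_ER=R+\gamma\mu(s')-\mu(s)-\gamma\bar\mu$, which is the EPIC canonical form.

### A.2 Concentration Estimates

**Lemma 2.** Let $Z$ be a random function on $E$ with independent values and $\|Z\|_\infty\le b$. If $v=\mathbb E\|Z\|^2$, then $\operatorname{rms}(\|Z\|-\sqrt v)\le b/\sqrt m$.

*Proof.* The case $v=0$ is trivial. Otherwise $(\|Z\|-\sqrt v)^2\le(\|Z\|^2-v)^2/v$, and
$$\operatorname{Var}\|Z\|^2\le m^{-2}\sum_e\mathbb EZ(e)^4\le b^2v/m.\qquad∎$$

**Lemma 3.** Let $x=(B,f)$ be a $p$-sample of $R\in\mathcal R_\kappa$. With probability at least $1-6/m$, we have $|u_x(e)-\bar R(e)|=O(\eta)$ for all $e\in B$.

*Proof.* By invariance, we may take $f=\bar R|_B$. Put $\lambda=\log m/(pk)$, so that $\kappa^2H\sqrt\lambda\le\eta$ is small.

Given $|B_s|=j$, the set $B_s$ is a uniformly random $j$-subset of $E_s$, and $\bar R$ has mean zero on $E_s$. Apply Hoeffding's inequality with $t=\kappa\sqrt{8\lambda}$. The probability that $B_s$ is empty or $|\mu(s)|>t$ is at most
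$$2\,\mathbb Ee^{-4\lambda|B_s|}\le2e^{-pk(1-e^{-4\lambda})}\le2e^{-2pk\lambda}=2/m^2.$$
By a union bound and Lemma 1, except with probability $2/m$, the function $C_Bf$ is defined and
$$\|C_Bf-f\|_\infty=O(\kappa H\sqrt\lambda).$$

Next apply Chernoff's bound to $\sum_{e\in B}\bar R(e)^2/\kappa^2$, whose mean is $pm/\kappa^2$, with $\delta=\kappa\sqrt{3\lambda}$. Since $m\ge k$, we get $\|\bar R\mathbf 1_B\|^2\in[(1-\delta)p,(1+\delta)p]$ except with probability $2/m$. Since $pm\ge3\log m$, we also have $|B|\le2pm$ except with probability $2/m$.

When all these events hold, the zero extension of $C_Bf$ has norm $\sqrt p\,(1+O(\kappa H\sqrt\lambda))$. Rescaling it to norm $\sqrt p$ changes each value by $O(\kappa^2H\sqrt\lambda)$. ∎

**Lemma 4.** Let $x,y$ be independent $p$-samples of $R,R'\in\mathcal R_\kappa$. Let $G$ be the event that both satisfy the conclusion of Lemma 3. Then $\Pr(G^c)^{1/2}=O(\eta)$, and
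$$\operatorname{rms}\big((w(x,y)-D(R,R'))\mathbf 1_G\big)=O(\eta),\qquad \operatorname{rms}\big(\xi(x,y)\mathbf 1_G\big)=O(\eta/\sqrt p).$$

*Proof.* The first claim follows from $\Pr(G^c)\le12/m$.

Let $Z=(\bar R-\bar R')\mathbf 1_{B\cap B'}/(2p)$. On $G$, the difference between $w$ and $\|Z\|$ is at most $O(\eta)\|\mathbf 1_{B\cap B'}\|/p$, and $\operatorname{rms}\|\mathbf 1_{B\cap B'}\|=p$. Lemma 2 applies to $Z$ with $b=\kappa/p$ and $v=D(R,R')^2$. This proves the second claim.

For the third claim, on $G$ we have
$$2p\,\xi(x,y)\le O(\eta)\|\mathbf 1_{B\setminus B'}\|+\big|\,\|\bar R\mathbf 1_{B\setminus B'}\|-\sqrt{pq}\,\big|.$$
The first term has rms $O(\eta\sqrt p)$. The second has rms at most $\kappa/\sqrt m\le p\eta$, by Lemma 2. ∎

Call a sign reward $\sigma$ *good* if $\sigma\in\mathcal R_2$ and $\|\bar\sigma-\sigma\|\le2\zeta$.

**Lemma 5.** A uniformly random sign reward is good with probability at least $1-2/m$. Moreover, for every rule $d$ and every $\theta\in[0,1]$, under $\mathsf P_\theta$,
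$$\operatorname{rms}\big(d(x,y)-\sqrt\theta\big)\le\operatorname{Err}(d)+5\eta.$$

*Proof.* By Hoeffding's inequality and a union bound, with probability at least $1-2/m$ the mean of $\sigma$ on every $E_s$ has absolute value at most $2\sqrt{\log m/k}$. Lemma 1 then gives $\|C_E\sigma-\sigma\|_\infty\le\zeta$, so $\|C_E\sigma\|\in[1-\zeta,1+\zeta]$. For $\zeta\le1/3$, this yields $\|\bar\sigma\|_\infty\le(1+\zeta)/(1-\zeta)\le2$ and $\|\bar\sigma-\sigma\|\le2\zeta$.

Both $\sigma$ and $\sigma^\theta$ are uniform. When both are good, split $d-\sqrt\theta$ into three parts:

- The part $d-D(\sigma,\sigma^\theta)$ has rms at most $\operatorname{Err}(d)$, conditionally on the rewards.
- The part $D(\sigma,\sigma^\theta)-\frac12\|\sigma-\sigma^\theta\|$ has absolute value at most $2\zeta$.
- The part $\frac12\|\sigma-\sigma^\theta\|-\sqrt\theta$ has rms at most $1/\sqrt m$, by Lemma 2.

The remaining event has probability at most $4/m$ and contributes at most $2/\sqrt m$ to the rms. ∎

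### A.3 Proof of Proposition 1

Encode a sample of a sign reward as a vector in $\{-1,0,1\}^E$, where $0$ marks an unsampled transition. The law $\mathsf P_\theta$ is a product over transitions. It suffices to construct the chain on one transition and take independent copies.

**Which samples contain the transition.** Arrange the indices $0,\dots,L$ on a cycle. We construct bits $M_0,\dots,M_L$ such that each adjacent pair, including $(M_0,M_L)$, consists of independent Bernoulli$(p)$ variables, and
$$\Pr(M_0=\dots=M_L=1)=p^2(1-c_L^2).\tag{2}$$

If $Lq\le1$, use the following distribution:

- All bits are zero with probability $q^2$.
- For each $i$, only bit $i$ is zero with probability $pq$.
- All bits are one with the remaining probability, $1-q^2-(L+1)pq=p(1-Lq)\ge0$.

Each adjacent pair takes the values $00,01,10,11$ with probabilities $q^2,pq,pq,p^2$. In this case $c_L^2=(L-1)q/p$, so $p(1-Lq)=p^2(1-c_L^2)$.

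If $Lq>1$, then $c_L=1$ and $p<p_0:=1-1/L$. Use the distribution above at coverage $p_0$, where the bits are never all one. Then multiply each bit by an independent Bernoulli$(p/p_0)$ variable. Adjacent pairs have the required law, and (2) holds.

**The observed values.** Draw a uniform sign $\tau$, independent of the bits. Put $\tau_i=\tau$ if $M_0=\dots=M_i=1$, and $\tau_i=-\tau$ otherwise. Let $z_i=\tau_iM_i$.

The signs $\tau_i$ and $\tau_{i+1}$ can differ only if $M_{i+1}=0$. Therefore $(z_i,z_{i+1})=(\tau_iM_i,\tau_iM_{i+1})$. Since $\tau_i$ is uniform and independent of the bits, this pair has the one-transition law of $\mathsf P_0$.

Now consider $(z_0,z_L)$. If exactly one entry is nonzero, its sign is uniform. If both are nonzero, then $z_0=\tau$, and $z_L=-z_0$ unless all the bits are one. By (2), the signs differ with conditional probability $c_L^2$, independently of $z_0$. This is the one-transition law of $\mathsf P_{c_L^2}$. ∎

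### A.4 Proof of Proposition 2

The case $L=1$ is immediate. For $L\ge2$, write $B_i$ for the transitions of $x_i$, and $u_i=u_{x_i}$. Define three nonnegative functions on $E$:
$$a=\sum_{i=0}^{L-1}|u_i-u_{i+1}|\mathbf 1_{B_i\cap B_{i+1}},\qquad b=\Big(\sum_{i=0}^{L-2}u_i^2\mathbf 1_{B_i\setminus B_{i+1}}\Big)^{1/2},\qquad b'=\Big(\sum_{i=2}^{L}u_i^2\mathbf 1_{B_i\setminus B_{i-1}}\Big)^{1/2}.$$
We claim that
$$|u_0-u_L|\le a+b+b'\quad\text{on }B_0\cap B_L.\tag{3}$$

Fix $e\in B_0\cap B_L$. If $e$ lies in every $B_i$, then (3) follows by telescoping. Otherwise, let $j$ and $j'$ be the first and last indices of samples that omit $e$, so that $1\le j\le j'\le L-1$. At $e$,
$$|u_0|\le|u_{j-1}|+\sum_{i=0}^{j-2}|u_i-u_{i+1}|,\qquad |u_L|\le|u_{j'+1}|+\sum_{i=j'+1}^{L-1}|u_i-u_{i+1}|.$$
The two sums consist of distinct terms of $a(e)$. Moreover, $|u_{j-1}(e)|\le b(e)$ and $|u_{j'+1}(e)|\le b'(e)$. This proves (3).

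By the triangle inequality, $\|a\|\le2p\sum_iw(x_i,x_{i+1})$. The sum defining $b$ has only $L-1$ terms, so
$$\|b\|\le\Big(\sum_{i=0}^{L-2}\big(\sqrt{pq}+2p\,\xi(x_i,x_{i+1})\big)^2\Big)^{1/2}\le\sqrt{(L-1)pq}+2p\sum_{i=0}^{L-1}\xi(x_i,x_{i+1}).$$
The same bound holds for $\|b'\|$, with $\xi(x_{i+1},x_i)$ in place of $\xi(x_i,x_{i+1})$. Taking norms in (3) and dividing by $2p$ gives
$$w(x_0,x_L)\le\sqrt{(L-1)q/p}+\sum_{i=0}^{L-1}W(x_i,x_{i+1}).$$
This is the proposition when $c_L<1$. When $c_L=1$, the proposition is trivial. ∎

### A.5 Proof of Theorem 1

**Lower bound.** Let $\operatorname{def}(d)\le\Delta$, and put $\beta=\operatorname{Err}(d)+5\eta$. Take expectations in (1) over the chain of Proposition 1. By Lemma 5,
$$c_L-\beta\le L\beta+(L-1)\Delta.$$
The choices $L=2$ and $L=3$ give $\operatorname{Err}(d)\ge\varepsilon(p,\Delta)-5\eta$.

**The chain distance has defect at most $\Delta$.** The function $d_{\varepsilon,\Delta,\Lambda}$ is symmetric and depends only on the $\simeq$-classes of its arguments. It is therefore an invariant rule. The inequality $d(x,z)\le d(x,y)+d(y,z)+\Delta$ is immediate if two of the samples lie in the same class, or if either distance on the right equals $1$. In the remaining case, concatenate a chain from $x$ to $y$ with a chain from $y$ to $z$. The cost of the result is the sum of the two costs plus $\Delta$.

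**Upper bound for $p\ge1/2$.** Put $\varepsilon=\varepsilon(p,\Delta)$ and $d=d_{\varepsilon,\Delta,1}$. We first check that
$$c_L\le(L+1)\varepsilon+(L-1)\Delta\qquad\text{for all }L\ge1.\tag{4}$$
For $L\le3$, this follows from $c_1=0$ and the definition of $\varepsilon$. For $L>3$, we have $1/(L+1)\le1/4$. We also have $\sqrt{L-1}/(L+1)\le\sqrt2/4$, which is equivalent to $(L-3)^2\ge0$. Hence
$$c_L\le(L+1)\frac{c_3}{4}\le(L+1)\Big(\varepsilon+\frac\Delta2\Big)\le(L+1)\varepsilon+(L-1)\Delta.$$

By (4) and Proposition 2, every chain from $x$ to $y$ costs at least $\min\{1,w(x,y)\}-\varepsilon$. The chain of length one costs $\varepsilon+W(x,y)$. Thus
$$\min\{1,w\}-\varepsilon\le d\le\varepsilon+W.$$
These bounds also hold when $x\simeq y$, because then $w=d=0$. Since $D\le1$, it follows that
$$|d-D|\le\varepsilon+|w-D|+\xi(x,y)+\xi(y,x).$$
Use this bound on the event $G$ of Lemma 4, and $|d-D|\le1$ outside it. As $p\ge1/2$, we obtain $\operatorname{Err}(d)\le\varepsilon+O(\eta)$.

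**Upper bound for $p<1/2$.** Here $c_2=c_3=1$, so $\varepsilon=\varepsilon(p,\Delta)=(1-\Delta)/3$. Put $d(x,y)=0$ if $x\simeq y$. Otherwise, let $d(x,y)$ be the point of $[\varepsilon,1-\varepsilon]$ nearest to $w(x,y)$.

This rule is invariant. Its defect is at most $\Delta$, because $1-\varepsilon=2\varepsilon+\Delta$. Clipping is $1$-Lipschitz and moves $D\in[0,1]$ by at most $\varepsilon$. Hence $|d-D|\le\varepsilon+|w-D|$, and Lemma 4 completes the proof. ∎

### A.6 Proof of Theorem 2

**Lower bound.** Restrict $F$ to samples of sign rewards. Under $\mathsf P_0$ and $\mathsf P_1$, each sample has independent coordinates, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. An orthonormal basis for functions of one coordinate is
$$\chi_0=1,\qquad\chi_1=z/\sqrt p,\qquad\chi_2=(z^2-p)/\sqrt{pq}.$$

Let $z,z'$ be corresponding coordinates of the two samples. The matrix $\big(\mathbb E\chi_i(z)\chi_j(z')\big)_{i,j}$ equals $\operatorname{diag}(1,p,0)$ under $\mathsf P_0$ and $\operatorname{diag}(1,-p,0)$ under $\mathsf P_1$.

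Expand $F=\sum_\alpha F_\alpha\chi_\alpha$ in the product basis, with coefficients $F_\alpha\in\mathcal H$. Under either law,
$$\mathbb Ed^2=2\sum_{\alpha\ne0}\|F_\alpha\|_{\mathcal H}^2(1-t_\alpha),$$
where $t_\alpha$ is a product of diagonal entries and $|t_\alpha|\le p$. Consequently,
$$q\,\mathbb E_{\mathsf P_1}d^2\le(1+p)\,\mathbb E_{\mathsf P_0}d^2.$$
With $\beta=\operatorname{Err}(d)+5\eta$, Lemma 5 gives $\sqrt q\,(1-\beta)\le\sqrt{1+p}\,\beta$. This rearranges to $\beta\ge\varepsilon_{\mathrm{Euc}}(p)$.

**Upper bound.** Put
$$\nu=\frac{\sqrt2}{\sqrt q+\sqrt{1+p}}\le1,\qquad d(x,y)=\frac{\nu\,\|u_x-u_y\|}{2\sqrt p}.$$
This is a Euclidean rule with values in $[0,1]$.

Let $Z=(\bar R\mathbf 1_B-\bar R'\mathbf 1_{B'})/(2\sqrt p)$. On $G$, the difference between $d$ and $\nu\|Z\|$ is at most $O(\eta)(\|\mathbf 1_B\|+\|\mathbf 1_{B'}\|)/\sqrt p$, which has rms $O(\eta)$. The inner product of $\bar R$ and $\bar R'$ is $1-2D^2$, so $\mathbb E\|Z\|^2=q/2+pD^2$. Lemma 2 with $b=\kappa/\sqrt p$, together with the bound on $\Pr(G^c)$, gives
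$$\operatorname{rms}\big(d-\nu\sqrt{q/2+pD^2}\big)=O(\eta).$$

The function $D\mapsto\nu\sqrt{q/2+pD^2}-D$ has derivative at most $\nu\sqrt p-1\le0$. It equals $\varepsilon_{\mathrm{Euc}}(p)$ at $0$ and $-\varepsilon_{\mathrm{Euc}}(p)$ at $1$. Hence $\operatorname{Err}(d)\le\varepsilon_{\mathrm{Euc}}(p)+O(\eta)$. ∎

### A.7 Proof of Theorem 3

**Part 1.** We have $N\ge2$ and $Nq\ge1$, so $c_N=1$. Take expectations in (1) over the chain of Proposition 1 with $L=N$.

**Part 2.** By Lemma 1, the trivial rewards form a subspace of dimension at most $n$. Its elements are determined by at most $n$ coordinates, so it contains at most $2^n$ sign vectors (an observation of Odlyzko, 1988). Thus $\sigma$ is trivial with probability at most $\delta=2^{n-m}$.

Let $\beta$ be the largest mean absolute error over the pairs in the statement. Since $D(R,R)=0$ and $D(R,-R)=1$,
$$\mathbb E_{\mathsf P_0}d\le\beta+\delta,\qquad\mathbb E_{\mathsf P_1}d\ge1-\beta-\delta.$$
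Part 1 gives $(N+1)(\beta+\delta)\ge1$.

**Part 3.** Since $(N-1)q<1$, we have $c:=c_{N-1}<1$. Let $d=d_{1/N,\,0,\,1/(1-c)}$, which is an invariant pseudometric by Appendix A.5.

A chain of length at least $N$ costs at least $1$. By Proposition 2, a shorter chain costs at least $(\min\{1,w\}-c)/(1-c)$. Comparing also with the chain of length one gives
$$1-\frac{|w-1|}{1-c}\le d\le\frac1N+\frac{W}{1-c}.$$
Both bounds hold when $x\simeq y$ as well. Lemma 4 now gives the two claims. By Lemma 5, random sign rewards lie in $\mathcal R_\kappa$ with probability at least $1-2/m$. The ratio in part 1 therefore tends to $N$ for this rule. ∎

### A.8 Proof of Theorem 4

**Part 1.** Given a learner $\hat R$, the rule $d(x,y)=D(\hat R(x),\hat R(y))$ is a pseudometric. It satisfies
$$|d(x,y)-D(R,R')|\le D(\hat R(x),R)+D(\hat R(y),R'),$$
which proves the upper bound.

Conversely, let $d$ be a pseudometric with error $\beta$. For $Q\in\mathcal R$, let $J(x,Q)=\mathbb E\,d(x,y)$, where $y$ is a fresh sample of $Q$. Fix $\delta>0$, and choose $\hat R(x)\in\mathcal R$ to minimize $J(x,\cdot)$ to within $\delta$.

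For fixed $x$, let $y$ and $y'$ be independent samples of $\hat R(x)$ and $R$. Then
$$D(\hat R(x),R)\le\beta+\mathbb E\,d(y,y')\le\beta+J(x,\hat R(x))+J(x,R)\le\beta+2J(x,R)+\delta.$$
When $x$ is itself a sample of $R$, Jensen's inequality gives $\operatorname{rms}J(x,R)\le\beta$. Hence $\operatorname{Learn}\le3\beta+\delta$, and we let $\delta\to0$.

**Part 2.** Draw $B_0,B_1,B_2$ independently from the scheme, together with an independent uniform sign reward $\sigma$. Let $\sigma'$ equal $\sigma$ on $B_1$ and $-\sigma$ elsewhere. Then $\sigma'$ is also uniform and independent of $(B_0,B_1,B_2)$. Put
$$x_0=(B_0,\sigma|_{B_0}),\qquad x_1=(B_1,\sigma|_{B_1})=(B_1,\sigma'|_{B_1}),\qquad x_2=(B_2,\sigma'|_{B_2}).$$

Given $\sigma$, the samples $x_0,x_1$ are independent samples of $\sigma$. Given $\sigma'$, the samples $x_1,x_2$ are independent samples of $\sigma'$. Given $(\sigma,\sigma')$, the samples $x_0,x_2$ are independent samples of $\sigma$ and $\sigma'$.

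Each of the two rewards is good with probability at least $1-2/m$. As in Lemma 5, each of the three variables
$$d(x_0,x_1),\qquad d(x_1,x_2),\qquad d(x_0,x_2)-\tfrac12\|\sigma-\sigma'\|$$
therefore has rms at most $\operatorname{Err}(d)+O(\zeta)$.

Finally, $\frac12\|\sigma-\sigma'\|=\sqrt{1-|B_1|/m}$ has rms $\sqrt{1-\bar p}$. Applying Minkowski's inequality to (1) with $L=2$ gives
$$\sqrt{1-\bar p}\le3\operatorname{Err}(d)+\operatorname{def}(d)+O(\zeta).\qquad∎$$
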